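# A Short Proof of the Convex Reformulation of Condition Number Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega$ be a closed convex set of symmetric matrices that contains a positive definite matrix but not the zero matrix. Lu and Pong proved that the infimum of the spectral condition number over the positive semidefinite matrices in $\Omega$ is the optimal value of a solvable convex program, and that approximate solutions can be transferred explicitly in both directions. We give a short, self-contained proof of this result, based on one curve in $\Omega$ and one inequality along that curve. It needs no intermediate problem and no quoted theorem on closures of cones. It also removes one condition from their rule for recovering a solution from a recession direction, and an example shows that the remaining condition is sharp.

**Key words:** condition number, convex programming, homogenization, recession cone

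**AMS subject classification:** 90C22, 90C25, 90C32, 15A12

## 1 Introduction

Following Lu and Pong [8], we study the problem

$$\kappa^*=\inf\{\kappa(Y): Y\in\mathcal S^n_+\cap\Omega\}. \tag{1}$$

Here $\Omega$ is a nonempty closed convex subset of the space $\mathcal S^n$ of real symmetric $n\times n$ matrices, and $\mathcal S^n_+$ is the positive semidefinite cone. The condition number $\kappa(Y)$ equals $\lambda_{\max}(Y)/\lambda_{\min}(Y)$ if $Y$ is positive definite and $\infty$ if $Y$ is singular and nonzero, with $\kappa(0)=0$. The two assumptions of [8] are in force throughout:

**A.1** $0\notin\Omega$;

**A.2** $\kappa^*<\infty$.

The set $\Omega$ may be unbounded, and it may contain indefinite matrices.

For compact $\Omega$, Maréchal and Ye [9] approximated (1) by a sequence of convex programs. Semidefinite reformulations for affinely parametrized matrices appear in [2, Section 3.2] and [3, Exercise 4.43]. They use the change of variables that Charnes and Cooper [4] introduced for linear fractional programs, which was later extended to convex-concave ratios [6, 11].

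Lu and Pong settled the general case by means of the problem

$$\mu^*=\inf\{\lambda_{\max}(X):(t,X)\in\Xi,\ X\succeq I\}, \tag{2}$$

where

$$\Xi=\{(t,tY):t>0,\ Y\in\Omega\}\cup\{(0,X):X\in\Omega_\infty\}$$

and $\Omega_\infty$ is the recession cone of $\Omega$. Their main result [8, Theorems 3.3 and 3.5] says that (2) is a solvable convex program with $\mu^*=\kappa^*$, and gives explicit rules for converting approximate solutions.

Their proof first analyzes an intermediate problem whose feasible set need not be closed. It then quotes the theorem that $\Xi$ is the closure of the cone over $\{1\}\times\Omega$ (see [10, Theorem 8.2] and [1, Corollary 2.4]). The two values are compared separately for $t>0$ and $t=0$, the latter case by a chain of estimates on quotients. We know of no other published proof in this generality. One could shorten the comparison by using the continuity of $\kappa$ on positive definite matrices. That would still require the closure theorem, as well as a separate computation for the explicit recovery rule.

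In this paper both tasks are carried out with the curve

$$\alpha\mapsto\frac{Z+\alpha X}{1+\alpha t},\qquad \alpha\ge0,$$

where $Z$ is any point of $\Omega$. For $t\ge0$, this curve stays in $\Omega$ exactly when $(t,X)\in\Xi$, which shows directly that $\Xi$ is closed and convex. One inequality along the curve, affine in $\alpha$, then gives both the bound $\kappa^*\le\mu^*$ and the recovery rule. The bound needs no distinction between $t>0$ and $t=0$.

The theorem is due to Lu and Pong, and the ingredients are classical. For $t=0$ the curve is the ray used in [8] and, for linear fractional programs, in [3, Section 4.3.2]. Replacing a ratio by a parametrized difference is the device of Dinkelbach [5], and it also occurs in the bisection scheme described in [8]. Our scaling and compactness steps are essentially those of [8]. What we contribute is the shorter argument connecting these steps.

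Section 2 fixes notation and proves the description of $\Xi$. Section 3 proves the theorem and derives two consequences. Section 4 contains concluding remarks.

## 2 Notations and preliminaries

We write $X\succeq Y$ (resp., $X\succ Y$) when $X-Y$ is positive semidefinite (resp., definite), and $\|X\|$ for the spectral norm. For $\epsilon\ge0$, a feasible point of a minimization problem is *$\epsilon$-optimal* if its objective value exceeds the infimum by at most $\epsilon$.

Since $\lambda_{\max}(X)$ and $\lambda_{\min}(X)$ are the maximum and minimum of $u^TXu$ over unit vectors $u$, we have, for all $Z,X\in\mathcal S^n$ and $\alpha\ge0$,

$$\lambda_{\max}(Z+\alpha X)\le\lambda_{\max}(Z)+\alpha\lambda_{\max}(X),\qquad
\lambda_{\min}(Z+\alpha X)\ge\lambda_{\min}(Z)+\alpha\lambda_{\min}(X). \tag{3}$$

The recession cone is

$$\Omega_\infty=\{X: Z+\alpha X\in\Omega\ \ \forall\alpha\ge0\},$$

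where $Z\in\Omega$. The choice of $Z$ is immaterial. Indeed, if the ray from $Z$ in direction $X$ lies in $\Omega$ and $Z'\in\Omega$, then $Z'+\alpha X$ is the limit as $k\to\infty$ of the points $(1-\frac1k)Z'+\frac1k(Z+k\alpha X)\in\Omega$.

**Lemma 2.1** *For every $Z\in\Omega$,*

$$\Xi=\Big\{(t,X): t\ge0,\ \ \frac{Z+\alpha X}{1+\alpha t}\in\Omega\ \ \forall\alpha\ge0\Big\}. \tag{4}$$

*In particular, $\Xi$ is closed and convex.*

**Proof.** For $t=0$, the condition in (4) is the definition of $X\in\Omega_\infty$. For $t>0$, the curve traces the half-open segment from $Z$ to $X/t$. As $\Omega$ is closed and convex, this segment lies in $\Omega$ if and only if $X/t\in\Omega$. This proves (4).

For each fixed $\alpha$, the condition in (4) defines a closed subset of the half-space $t\ge0$, by continuity. This subset is also convex, because the condition reads $Z+\alpha X\in(1+\alpha t)\Omega$, and $a\Omega+b\Omega\subseteq(a+b)\Omega$ for $a,b\ge0$. The set $\Xi$ is the intersection of these subsets. ∎

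## 3 Minimizing condition number

By Lemma 2.1 and (3), problem (2) minimizes a convex function over a closed convex set. We now prove the main result. For a real number $v$, put

$$g_v(Y)=\lambda_{\max}(Y)-v\lambda_{\min}(Y).$$

**Theorem 3.1** *Under Assumptions A.1 and A.2, the following hold:*

*i) $\mu^*=\kappa^*$;*

*ii) if $\epsilon\ge0$ and $Y$ is $\epsilon$-optimal for (1), then $(1/\lambda_{\min}(Y),\,Y/\lambda_{\min}(Y))$ is $\epsilon$-optimal for (2);*

*iii) if $\epsilon\ge0$ and $(t,X)$ is $\epsilon$-optimal for (2) with $t>0$, then $X/t$ is $\epsilon$-optimal for (1);*

*iv) if $\epsilon>0$ and $(0,X)$ is $\epsilon$-optimal for (2), then $Z+\alpha X$ is $2\epsilon$-optimal for (1) for every $Z\in\Omega$ and every $\alpha\ge\max\{g_{\mu^*+2\epsilon}(Z)/\epsilon,\,0\}$;*

*v) problem (2) has an optimal solution.*

**Proof.** Let $Y$ be feasible for (1) with $\kappa(Y)<\infty$. Then $Y\succ0$ by A.1, and $(1/\lambda_{\min}(Y),Y/\lambda_{\min}(Y))$ is feasible for (2) with objective value $\kappa(Y)$. Hence $\mu^*\le\kappa^*<\infty$.

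Conversely, let $(t,X)$ be feasible for (2), and take $v>\lambda_{\max}(X)$, $Z\in\Omega$ and $\alpha\ge0$. By Lemma 2.1, the matrix $Y=(Z+\alpha X)/(1+\alpha t)$ lies in $\Omega$. By (3) and $X\succeq I$,

$$(1+\alpha t)\,g_v(Y)\le g_v(Z)-\alpha\,\big(v-\lambda_{\max}(X)\big). \tag{5}$$

If the right-hand side is nonpositive, then $\lambda_{\min}(Y)\le\lambda_{\max}(Y)\le v\lambda_{\min}(Y)$. Since $v>1$, this forces $\lambda_{\min}(Y)\ge0$. Equality would give $Y=0$, contrary to A.1. Thus

$$\alpha\,\big(v-\lambda_{\max}(X)\big)\ge g_v(Z)\quad\Longrightarrow\quad Y\in\Omega,\quad Y\succ0,\quad\kappa(Y)\le v. \tag{6}$$

The premise of (6) holds for large $\alpha$, so $\kappa^*\le v$ for every $v>\lambda_{\max}(X)$. Hence $\kappa^*\le\mu^*$, which proves (i).

Statement (ii) now follows from the first paragraph. Statement (iii) holds because $0\prec X/t\in\Omega$ and $\kappa(X/t)\le\lambda_{\max}(X)\le\kappa^*+\epsilon$. Statement (iv) is (6) with $t=0$ and $v=\mu^*+2\epsilon$, since then $v-\lambda_{\max}(X)\ge\epsilon$.

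Finally, $\rho=\inf_{Y\in\Omega}\|Y\|$ is positive because $\Omega$ is closed and $0\notin\Omega$. Every feasible point of (2) satisfies $0\le\rho t\le\|X\|=\lambda_{\max}(X)$, since $t=0$ or $X/t\in\Omega$. The feasible points with $\lambda_{\max}(X)\le\mu^*+1$ therefore form a nonempty bounded set, which is closed by Lemma 2.1. The continuous function $\lambda_{\max}$ attains its minimum there, proving (v). ∎

**Remark.** Theorem 3.1 contains Theorems 3.3 and 3.5 of [8]. The version of (iv) in [8] also requires $\alpha\ge1-\lambda_{\min}(Z)$, to ensure positive definiteness. In (6), positive definiteness comes automatically.

The remaining threshold cannot be lowered in general. Take

$$\Omega=\{\mathrm{diag}(y_1,y_2):y_1-y_2\ge1\},$$

for which $\kappa^*=1$ is not attained. For $\epsilon>0$ and $X=\mathrm{diag}(1+\epsilon,1)$, the point $(0,X)$ is $\epsilon$-optimal for (2). With $v=1+2\epsilon$, we have $g_v(Z+\alpha X)=g_v(Z)-\alpha\epsilon$ for all $Z\in\Omega$ and $\alpha\ge0$. Every $2\epsilon$-optimal solution $Y$ of (1) satisfies $g_v(Y)\le0$, so the condition $\alpha\ge g_v(Z)/\epsilon$ is necessary here. ∎

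The intermediate problem of [8] is (2) with the extra constraint $t>0$. The results about it [8, Theorems 3.1 and 3.2] are now consequences of the main theorem.

**Corollary 3.2** *Under A.1 and A.2, let $\mathcal F$ be the set of feasible points of (2) with $t>0$. The infimum of $\lambda_{\max}(X)$ over $\mathcal F$ is $\kappa^*$, and statements (ii) and (iii) of Theorem 3.1 hold for this restricted problem. Moreover, $\mathcal F$ is closed if and only if $\Omega_\infty$ contains no positive definite matrix.*

**Proof.** The points in Theorem 3.1 (ii) belong to $\mathcal F$. The restriction therefore leaves the optimal value unchanged, and the first assertions follow.

If $\Omega_\infty$ contains no positive definite matrix, then $\mathcal F$ is the whole feasible set of (2), which is closed. Otherwise, after scaling, some $(0,X)$ is feasible for (2). By convexity, the half-open segment from a point of $\mathcal F$ to $(0,X)$ lies in $\mathcal F$. Its endpoint $(0,X)$ does not, so $\mathcal F$ is not closed. ∎

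We next recover the semidefinite reformulation [8, Corollary 3.8]. The closedness hypothesis on the cone $\mathcal M$ below, which is assumed there, is used here only for attainment.

**Corollary 3.3** *Suppose that $\Omega$ is closed, satisfies A.1 and A.2, and has the form*

$$\Omega=\{Y\in\mathcal S^n:\mathcal A(Y)+\mathcal B(u)+C\succeq0\ \text{ for some }u\in\mathbb R^k\},$$

*where $\mathcal A:\mathcal S^n\to\mathcal S^m$ and $\mathcal B:\mathbb R^k\to\mathcal S^m$ are linear and $C\in\mathcal S^m$. Then*

$$\kappa^*=\inf_{s,t,u,X}\{s:\ \mathcal A(X)+\mathcal B(u)+tC\succeq0,\ \ t\ge0,\ \ I\preceq X\preceq sI\}. \tag{7}$$

*The infimum is attained if the convex cone $\mathcal M=\mathcal B(\mathbb R^k)+\mathcal S^m_+$ is closed.*

**Proof.** Note that $\Omega=\{Y:\mathcal A(Y)+C\in\mathcal M\}$. The infimum in (7) is that of (2) with $\Xi$ replaced by

$$\Xi'=\{(t,X):t\ge0,\ \mathcal A(X)+tC\in\mathcal M\}.$$

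The sets $\Xi$ and $\Xi'$ have the same points with $t>0$. Fix $Z\in\Omega$. If $(0,X)\in\Xi'$, then $\mathcal A(Z+\alpha X)+C\in\mathcal M$ for all $\alpha\ge0$, so $(0,X)\in\Xi$. Thus $\mathcal F\subseteq\Xi'\subseteq\Xi$, and (7) follows from Theorem 3.1 (i) and Corollary 3.2.

Now suppose that $\mathcal M$ is closed and $(0,X)\in\Xi$. Letting $\alpha\to\infty$ in $\mathcal A(X)+(\mathcal A(Z)+C)/\alpha\in\mathcal M$ gives $(0,X)\in\Xi'$. Hence $\Xi'=\Xi$, and Theorem 3.1 (v) applies. ∎

## 4 Concluding remarks

Under A.1 and A.2, the convex reformulation of Lu and Pong follows from the description (4) of $\Xi$ and the inequality (5), together with scaling and compactness. The only outside facts used are the Rayleigh quotient formulas for the extreme eigenvalues and the existence of a minimum of a continuous function on a compact set; background on both can be found in [7]. The first-order method and the preconditioner relaxation in [8] are separate results, which we have not treated.

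## References

[1] H. H. Bauschke, T. Bendit and H. Wang. The homogenization cone: polar cone and projection. arXiv:2206.02694, 2022.

[2] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory.* SIAM, 1994.

[3] S. Boyd and L. Vandenberghe. *Convex Optimization.* Cambridge University Press, 2004.

[4] A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Res. Logist. Quart.*, 9:181–186, 1962.

[5] W. Dinkelbach. On nonlinear fractional programming. *Management Sci.*, 13:492–498, 1967.

[6] R. W. Freund, F. Jarre and S. Schaible. On self-concordant barrier functions for conic hulls and fractional programming. *Math. Program.*, 74:237–246, 1996.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis.* Cambridge University Press, 1985.

[8] Z. Lu and T. K. Pong. Minimizing condition number via convex programming. *SIAM J. Matrix Anal. Appl.*, 32:1193–1207, 2011. Statement numbers refer to the version of June 22, 2011.

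[9] P. Maréchal and J. J. Ye. Optimizing condition numbers. *SIAM J. Optim.*, 20:935–947, 2009.

[10] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[11] S. Schaible. Parameter-free convex equivalent and dual programs of fractional programming problems. *Z. Oper. Res.*, 18:187–196, 1974.
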